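# In-Context Algorithm Emulation in Untrained Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a short soft prompt turns a randomly initialized Transformer into an efficient general-purpose computer. The model has softmax attention, RMS normalization, rotary positions, MLPs and a discrete vocabulary. All its weights, including the embeddings, are Gaussian and frozen. In the *task-specific mode*, we show that a soft prompt installs any small program of lookup rules and copying heads in such a model. In the *prompt-programmable mode*, we show that five layers of width $\mathrm{polylog}\,n$ admit one soft prompt of $O(\log^2 n)$ vectors that interprets every word-RAM program. Programs and data are supplied as text. Each instruction costs $O(\log n)$ generated tokens, and execution is exact until the context holds $n$ tokens. The guarantee covers all programs and inputs at once, and it survives sampling and small changes to the weights. Conversely, text alone cannot give such control, however long it is.

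**Keywords:** In-Context Learning, Algorithm Emulation, Random Transformers, Soft Prompts, Chain of Thought, Word RAM

## 1 Introduction

We show that a Transformer needs neither training nor designed weights to run algorithms from its prompt. Gaussian initialization suffices, provided a short sequence of continuous vectors precedes the text.

The problem comes from Hu, Liu, Zhang and Liu (2025), who ask how a frozen model turns a prompt into a procedure. They build a two-layer attention module that approximates any attention head described in its prompt. They suggest that GPT-style models serve as algorithm libraries in a similar way. This leaves three questions. Does programmability depend on special weights? Does it survive normalization, MLPs, positional encoding and discrete decoding? Does it reach all algorithms at close to their usual running time?

Earlier work treats these questions separately. Hand-built Transformers are Turing complete under prompting (Qiu et al., 2025), and they simulate word RAMs with logarithmic overhead (Li et al., 2026). For random weights, a soft prompt makes one attention layer approximate a function of one token (Hsu and Lai, 2026). A redesigned embedding makes a random network without normalization imitate a smaller network (Liu, Andoni and Hsu, 2026). None of these results runs long computations in a full random Transformer by prompting alone.

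We answer the three questions in one model.

**Contributions.**

- **Programs Installed by Prompts (Theorem 3.1).** An explicit soft prompt makes an untrained Transformer execute any small constant-depth program of rules and copying heads. It works on all admissible texts, up to a length exponential in a power of the width. Three single-head layers already simulate Turing machines.
- **One Prompt for All Algorithms (Theorem 4.1).** One soft prompt makes an untrained five-layer model interpret every word-RAM program, at $O(w)$ tokens per instruction on $w$-bit words. Li et al. (2026) obtain the same overhead with hard attention and weights built for each program.
- **A Limit on Text Prompts (Theorem 4.2).** Without a soft prompt, the logits of the untrained model stay small on every text of every length.

**Organization.** Section 2 defines the model. Sections 3 and 4 state the results, Section 5 outlines the proofs, and Section 6 discusses their scope. Appendix B contains the full proofs. We report no experiments.

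**Related Work.** See Appendix A, which also credits the ideas we borrow.

**Notations.** We write $[r]=\{1,\dots,r\}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. We put $\nu(x)=x/\|x\|$ and $\nu(0)=0$. The letter $C$ denotes a large absolute constant that may differ between statements. Constants in $O(\cdot)$ are absolute.

## 2 Preliminaries: Transformers, Soft Prompts and Emulation

**Architecture.** The model has width $d$, $L$ layers, $H$ heads per layer, even head dimension $r=d/H$, and vocabulary $\mathcal V$. Split $\mathbb R^r$ into coordinate planes $j=0,\dots,r/2-1$. The rotary matrix $R_\Delta$ turns plane $j$ by the angle $\Delta\theta_j$, where $\theta_j=b^{-2j/r}$ and $b$ is the rotary base.

**Definition 2.1 (Transformer).** A token $a$ enters as $e_a\in\mathbb R^d$. A head $h$ has matrices $W_Q^h,W_K^h,W_V^h\in\mathbb R^{r\times d}$ and $W_O^h\in\mathbb R^{d\times r}$. Its score is
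$$\mathrm{Score}^h_\Delta(u',u)=\langle W_K^hu',\,R_\Delta W_Q^hu\rangle .$$
With $\beta=d/\sqrt r$, each layer applies two sublayers:
$$x_t\leftarrow x_t+\sum_h W_O^hW_V^h\sum_{s\le t}\mathrm{Softmax}_s\Big(\beta\,\mathrm{Score}^h_{t-s}\big(\nu(x_s),\nu(x_t)\big)\Big)\,\nu(x_s),$$
$$x_t\leftarrow x_t+W_2\,\varphi\big(W_1\nu(x_t)\big).$$
Here $W_1\in\mathbb R^{4d\times d}$ and $W_2\in\mathbb R^{d\times4d}$. The coordinatewise map $\varphi$ is 2-Lipschitz, and $\varphi(0)=0$. After the last layer, token $a$ has logit $\sqrt d\,\langle e'_a,\nu(x_t)\rangle$.

The model is **untrained** if all entries of all matrices and of all $e_a,e'_a$ are independent centered Gaussians. Their variance is $1/d$, except in $W_2$, where it is $1/(4d)$.

This is the usual pre-RMSNorm decoder with fan-in initialization, after dividing hidden vectors by $\sqrt d$. In particular, $\beta$ is the usual attention scale. ReLU, GELU and SiLU are covered by $\varphi(x)=\mathrm{act}(\sqrt d\,x)/\sqrt d$. Attention-only models are covered by $\varphi=0$.

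**Soft Prompts.** A soft prompt $P$ is a list of vectors in $\mathbb R^d$ placed before the embedded text (Lester et al., 2021). It enters only at the input. We write $n\ge2$ for the bound on the context length, including $P$.

**Decoding.** We say that the model **outputs** $a$ if the logit of $a$ exceeds every other logit by at least $d^{1/3}$. Greedy decoding then selects $a$. Sampling at temperature one reproduces $n$ such outputs except with probability $n|\mathcal V|e^{-d^{1/3}}$. In Theorems 3.1 and 4.1 this is at most $e^{-d^{1/4}}$.

**Perturbations.** A $\delta$-perturbation changes each matrix and each vector $e_a,e'_a$ by at most $\delta$ in norm. It may depend on the weights and on the prompt.

**Terminology.** We adapt the two modes of Hu et al. (2025). In *task-specific* emulation, each algorithm has its own soft prompt. In *prompt-programmable* emulation, the soft prompt is fixed and the algorithm is part of the text. The weights are random in both.

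## 3 Task-Specific Emulation in Untrained Transformers

We first describe the programs that a soft prompt can install. Each head either copies from one text position or applies one rule from a table.

**Definition 3.1 (Routing Program).** Fix an alphabet $\Sigma\subseteq\mathcal V$. A routing program assigns each head $h$ two sets $I_h,J_h\subseteq[r]$, where $J_h$ is a union of planes. Its set $\mathcal C$ of *channels* consists of

- $\mathrm{in}(a)$ and $\mathrm{out}(a)$ for $a\in\Sigma$;
- $\mathrm{qry}(h,j)$ and $\mathrm{key}(h,j)$ for $j\in J_h$;
- $\mathrm{val}(h,j)$ and $\mathrm{res}(h,j)$ for $j\in I_h$.

Each head also has a nonempty list of *rules* $(F,y)$. The *forbidden set* $F$ consists of in-channels and res-channels. The vector $y\in\mathbb R^{\mathcal C}$ vanishes on all in-channels and on the res-channels of other heads.

On a text $a_1a_2\cdots$ over $\Sigma$, position $t$ holds a state $z_t\in\mathbb R^{\mathcal C}$, initially the indicator of $\mathrm{in}(a_t)$. Layers act in order. The heads of a layer read the states from before that layer, and their updates are added.

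Let $\mathrm{key}^h(z),\mathrm{qry}^h(z)\in\mathbb R^r$ list the corresponding channels of $z$, with zeros outside $J_h$. For $s\le t$ put
$$\sigma^h(t,s)=\langle \mathrm{key}^h(z_s),\,R_{t-s}\,\mathrm{qry}^h(z_t)\rangle .$$
Head $h$ acts at $t$ in one of two ways.

1. **Copy.** One $s$ has $\sigma^h(t,s)\ge1$, and all others have $\sigma^h(t,s)\le0$. The head adds $z_s(\mathrm{val}(h,j))$ to $z_t(\mathrm{res}(h,j))$ for each $j\in I_h$.
2. **Rule.** All $\sigma^h(t,s)\le0$, and $z_t$ vanishes on the forbidden set of exactly one rule $(F,y)$. The head adds $y$ to $z_t$.

A text is *admissible* if one of these cases always applies and the res-channels only hold 0 or 1. The program *emits* $a$ if the final out-channels at the last position form the indicator of $\mathrm{out}(a)$.

A head is *idle* if $I_h=J_h=\emptyset$ and its only rule is $(\emptyset,0)$. The program has *depth* $D\ge1$ if all heads after layer $D$ are idle. Its *size* is the maximum of $|\mathcal C|$, the total number of rules, and the norms $\|y\|_1$.

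**Theorem 3.1 (In-Context Emulation of Routing Programs).** Fix a routing program of depth $D$ whose size is less than an integer $m$. Suppose
$$b\ge dn,\qquad m\ge\log_2\max(b,|\mathcal V|),\qquad d\ge m^{D+C},\tag{3.1}$$
and put $\delta=m^{-2L-17}$. With probability at least $1-e^{-\sqrt d}$, the untrained model has a soft prompt $P$ with the following properties.

1. $P$ contains one vector of norm $1/\delta$ for each rule.
2. For every admissible text that fits in the context and on which the program emits a token, the model outputs that token when given $P$ followed by the text.
3. Property 2 holds, with the same $P$, for every $\delta$-perturbation of the model.

*Proof.* Section 5.1 gives an outline, and Appendix B.1 gives the details. ∎

Formula (B.3) computes each prompt vector from a few matrix–vector products with the frozen weights.

**Example 1: Turing Machines.** Very few heads already give general computation.

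**Corollary 3.1.1.** For each one-tape Turing machine there is a constant $c$ with the following property. Let $L\ge3$, $H\ge1$, $|\mathcal V|\ge c$ and $m\ge c\log_2n+LH$, and assume (3.1) with $D=3$. For each space bound $S$, with probability at least $1-e^{-\sqrt d}$, one soft prompt makes the untrained model simulate every run in space $S$. Each step takes $S+1$ tokens, until the context is full.

*Proof.* See Appendix B.2. ∎

**Example 2: Associative Memory.** The next machine reads a window of recent bits and uses it to address the whole text.

**Definition 3.2 (Lookup Machine).** Tokens are pairs $(\lambda,\xi)$ of a label $\lambda\in\Lambda$ and a bit $\xi$. Fix a window $K\ge1$ and a key length $N$. A *template* has $N$ entries, each a constant bit or an offset in $\{0,\dots,K\}$. At position $t$ it gives a bit string, in which offset $j$ is replaced by $\xi_{t-j}$. Bits before the text are zero.

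Each label has two offsets $j_1,j_2\le K$, an optional *key* template, and an optional *query* template. A text is *proper* if no two positions have the same key. The *answer* at $t$ is $\xi_s$ if the query at $t$ equals the key at some $s\le t$, and is $\bot$ otherwise. The next token is a fixed function of $\lambda_t$, $\xi_{t-j_1}$, $\xi_{t-j_2}$ and the answer.

**Corollary 3.1.2.** Fix a lookup machine. Let $L\ge5$, $H\ge K+1$, $|\mathcal V|\ge2|\Lambda|$ and
$$m\ge C\,(K|\Lambda|+K\log_2n+N)+LH,$$
and assume (3.1) with $D=5$. Then the conclusion of Theorem 3.1 holds for the machine's next-token map on proper texts. The prompt has $O(K|\Lambda|)+LH$ vectors.

*Proof.* See Appendix B.3. ∎

## 4 Prompt-Programmable Emulation in Untrained Transformers

We now fix the soft prompt and move the algorithm into the text.

### 4.1 In-Context Emulation of the Word RAM

**Definition 4.1 (Stored-Program Word RAM).** Memory consists of $w$-bit words $M[0],\dots,M[2^w-1]$, where $w\ge4$. Arithmetic is modulo $2^w$. An *image* specifies the first $n_0$ words, which contain both program and data. The other words start at zero.

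The word $M[0]$ is the program counter. A step reads four consecutive words $(o,A_1,A_2,A_3)$ starting at address $M[0]$, and adds 4 to $M[0]$. It then performs the instruction selected by $o$:

- $M[A_1]\leftarrow A_2$;
- $M[A_1]\leftarrow M[A_2]\circ M[A_3]$, for $\circ\in\{+,-,<,\mathrm{AND},\mathrm{XOR},\mathrm{SHIFT}\}$;
- $M[A_1]\leftarrow M[M[A_2]]$, or $M[M[A_1]]\leftarrow M[A_2]$;
- if $M[A_2]\ne0$, then $M[0]\leftarrow A_1$;
- print $M[A_1]$, or halt.

Bit $\iota$ of $X\ \mathrm{SHIFT}\ Y$ is bit $(\iota+Y)\bmod2^w$ of $X$, where bits numbered $w$ or higher are zero. This covers shifts in both directions. Multiplication and division are subroutines of $O(w)$ steps.

The *listing* of an image has one line per word, giving its address and contents in binary. Each token records one bit and its column. A start token ends the listing, which therefore has $2wn_0+1$ tokens. The listing does not depend on the weights.

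**Theorem 4.1 (One Soft Prompt Runs Every Algorithm).** Let $n\le2^w$, and put $\bar m=L+H+\lceil\log_2b\rceil+\lceil\log_2|\mathcal V|\rceil$. Suppose
$$L\ge5,\qquad H\ge Cw,\qquad|\mathcal V|\ge Cw,\qquad b\ge dn,\qquad d\ge\bar m^{C}.$$
With probability at least $1-e^{-\sqrt d}$, the untrained model has a soft prompt $P^\star$ with the following properties.

1. $P^\star$ has at most $Cw^2+LH$ vectors, each of norm at most $\bar m^{CL}$.
2. Given $P^\star$ followed by the listing of **any** image, the model outputs one line of at most $Cw$ tokens per RAM step. Fixed columns of that line show whether the step prints and which word it prints. A stop token follows the line of a halting step. This continues until the RAM halts or the context has $n$ tokens.
3. Property 2 holds, with the same $P^\star$, for every $\bar m^{-CL}$-perturbation of the model.

*Proof.* Section 5.2 gives an outline, and Appendix B.4 gives the details. ∎

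**Remark 4.1 (Sizes).** Take $n=2^w$, $L=5$, $b=dn$, and $H,|\mathcal V|=\Theta(w)$. The width, the parameter count, the prompt norm and the inverse perturbation radius can all be polylogarithmic in $n$. The prompt has $O(\log^2n)$ vectors. In terms of width, the model computes correctly for $\exp(d^{\Omega(1)})$ tokens.

**Remark 4.2 (Statistical Methods and Other Networks).** The image may contain gradient descent, ridge regression, a lasso solver, or the forward pass of another Transformer, in fixed-point arithmetic. A computation with $T$ word operations takes $O(w^2T)$ generated tokens. Without multiplication and division it takes $O(wT)$. The emulated program may be far larger than the model that runs it.

### 4.2 Text Prompts Alone Give Only Small Logits

**Theorem 4.2.** Let $|\mathcal V|\ge2$, put $\Gamma=(CH)^L\sqrt{\ln|\mathcal V|}$, and suppose $d\ge\Gamma^4$. With probability at least $1-1/|\mathcal V|$, the following holds for the untrained model with no soft prompt. On every text of every length, all output logits lie in $[-\Gamma,\Gamma]$.

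*Proof.* See Appendix B.5. ∎

**Remark 4.3 (Consequences).** Fix $L$ and $H$, as Corollary 3.1.1 permits, and let the vocabulary grow. Then no text gives any token a sampling probability above $e^{2\Gamma}/|\mathcal V|=|\mathcal V|^{-1+o(1)}$.

Greedy decoding is also fragile. On any given text, adding $(3\Gamma/\sqrt d)\,\nu(x_t)$ to $e'_a$ makes $a$ the greedy choice. Hence, for fixed $L$ and $d$ a large enough power of $\bar m$, no text can replace $P^\star$ with either the margin or the stability of Theorem 4.1. The theorem does not exclude greedy computations that rely on vanishing margins.

## 5 Proof Sketches

### 5.1 Proof Sketch for Theorem 3.1

Three difficulties arise. The prompt depends on the weights, so the hidden states are correlated with the layers they enter. Random MLPs add vectors much larger than the signals we write. Finally, there are too many texts for a union bound.

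**Step 1: Channels from Existing Weights.** We reveal a few rows and columns of each head, together with the embeddings. These vectors are nearly orthonormal, and they serve as the channels. The remaining entries are independent of them.

**Step 2: One Prompt Vector per Rule.** The key of a rule's vector tests its forbidden set, and the value writes its update. The vector depends only on the channels and on its own head. We give it a large norm, so its direction barely changes across layers.

**Step 3: A Small Catalog of Hidden States.** Suppose each head attends to exactly one position. A hidden state then depends on only a few choices, however long the text is. We list all such states. Those entering a layer are independent of its unrevealed entries, so a union bound controls the effect of those entries on all channels and scores.

**Step 4: Error Bound.** The intended position wins by a score gap $m^{-O(1)}$. The usual attention scale multiplies this gap by at least $\sqrt d$. Softmax therefore follows the intended choices, even against $n$ competitors.

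### 5.2 Proof Sketch for Theorem 4.1

**Step 1: Memory as a Log.** Each write appends a record to the text, indexed by an address and a version number.

**Step 2: Finding the Latest Write.** Normalization bounds the scores, so they cannot rank $n$ positions by recency with large gaps. We instead find the latest version by binary search, using $w$ exact-match queries.

**Step 3: One Line per Instruction.** A RAM step consists of $O(1)$ memory accesses and $O(w)$ Boolean gates. A lookup machine writes one token per gate or query, and Corollary 3.1.2 installs that machine.

## 6 Discussion and Conclusion

An untrained Transformer of polylogarithmic size can interpret every word-RAM program with logarithmic overhead. The only part adapted to its weights is one short soft prompt.

**Mechanism.** The random weights supply nearly orthogonal channels. The soft prompt connects these channels through rule tables. The generated text serves as memory.

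**Implications.** Prompt-programmable emulation is a property of almost all initializations in this regime. The existence of a soft prompt that elicits an algorithm therefore does not, by itself, show that the model has learned that algorithm. Theorem 4.2 identifies something that training must supply, namely reliable control through text alone.

**Scope.** The results are asymptotic, and the exponent in the width bound is large and not optimized. The construction needs access to the weights. It assumes untied embeddings and a rotary base of at least $dn$. It covers training or quantization within the stated perturbation radius. Models trained farther from initialization remain open.

# Appendix

## A Related Work

### A.1 Core Related Work

**Emulation with Designed Weights.** Hu et al. (2025) emulate prompt-specified attention heads with a module whose size depends on the target dimensions and accuracy. Giannou et al. (2023) build a programmable looped Transformer. Pérez et al. (2021) and Merrill and Sabharwal (2024) simulate Turing machines by generation, and Qiu et al. (2025) do so with one prompted model.

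Li et al. (2026) are closest in efficiency. For each word-RAM program, they build a model of width $O(w^2)$ with rightmost hard attention. It uses $O(w)$ tokens per instruction, or $O(w^2)$ with multiplication and division. We reach these token bounds with softmax, random weights and one prompt for all programs, at a larger polylogarithmic width.

**Random Transformers.** Zhong and Andreas (2024) find experimentally that training only the embeddings lets random Transformers solve algorithmic tasks. Liu, Andoni and Hsu (2026) prove that random networks simulate smaller ones through a target-dependent embedding. They note that normalization breaks their argument, and that their random construction has no uniform finite-precision guarantee.

Hsu and Lai (2026) prove that soft prompts make one random attention layer approximate Hölder functions through kernel regression. Lewandowski, Machado and Schuurmans (2026) demonstrate universal computation in particular randomly initialized models, using a learned symbol encoding and a Lag system. Theorem 4.1 gives a high-probability guarantee with fixed embeddings, ordinary decoding and logarithmic overhead.

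### A.2 Broader Discussion

Several ingredients have precedents.

- Prompt vectors act as key–value tables in Petrov, Torr and Bibi (2024) and in Hsu and Lai (2026).
- Bietti et al. (2023) use nearly orthogonal random vectors as associative memories.
- Barbero et al. (2025) explain how fast rotary frequencies select positions while slow ones carry content.
- Our idle heads use attention sinks (Xiao et al., 2024), and routing programs resemble RASP (Weiss et al., 2021).
- Fixed-lag simulation of Turing machines appears in Li and Wang (2025).
- Logging writes in the text and gathering addresses with one head per bit appear in Li et al. (2026).
- Searching the versions of a cell is a standard device for persistent data structures (Driscoll et al., 1989).

The main new step is Theorem 3.1, which realizes such mechanisms in a deep, normalized random model, uniformly over exponentially long texts.

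## B Proofs of Main Text

We begin with the tools used below. The triangle inequality gives, for $x\ne0$,
$$\|\nu(x)-\nu(x')\|\le2\|x-x'\|/\|x\|.\tag{B.1}$$

**Lemma B.1 (Gaussian Estimates).** Let $W$ be an $n_1\times n_2$ matrix with independent $\mathcal N(0,s^2)$ entries, where $s^2\le1/d$. Fix vectors $u,v$ and $0<\varepsilon\le1$.

- (a) $\|W\|\le s(\sqrt{n_1}+\sqrt{n_2}+\sqrt d)$, except with probability $e^{-d/2}$.
- (b) $|\langle u,Wv\rangle|\le\varepsilon\|u\|\|v\|$, except with probability $2e^{-\varepsilon^2d/2}$.
- (c) If $s^2=1/d$ and $n_1\le d$, then $|\langle Wu,Wv\rangle-\frac{n_1}{d}\langle u,v\rangle|\le\varepsilon\|u\|\|v\|$, except with probability $4e^{-\varepsilon^2d/16}$.

*Proof.* Part (a) is the bound of Davidson and Szarek (2001). Part (b) is the scalar Gaussian tail bound. For (c), Laurent and Massart (2000) give $|\chi^2_{n_1}-n_1|\le2\sqrt{n_1x}+2x$ except with probability $2e^{-x}$. At $x=\varepsilon^2d/16$ the right side is at most $\varepsilon d$. Normalize $u$ and $v$, apply this to $\|W(u+v)\|^2$ and $\|W(u-v)\|^2$, and subtract. ∎

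**Conventions under (3.1).** We take $C\ge82$. Since $m\ge\log_2d\ge C$, we may assume that $m$ exceeds any fixed absolute constant. Every head has a rule, so $LH<m$. Also $n\le2^m$ and $r\ge d/m$.

Call plane $j$ *slow* if $\theta_j\le2/b$. There are $\lfloor r/(2\log_2b)\rfloor\ge d/(2m^2)-1$ slow planes. On each of them,
$$\Delta\theta_j\le2/d\qquad(0\le\Delta<n).\tag{B.2}$$

**Lemma B.2 (Offset and Equality Tests).** Assume (3.1) and $LH<m$. Let $\Delta$ range over $\{0,\dots,n-1\}$.

- (a) For each $0\le\Delta_0<n$ there are $k^*,q^*\in\mathbb R^r$ such that $\langle k^*,R_\Delta q^*\rangle$ is at least 1 for $\Delta=\Delta_0$ and at most 0 otherwise. They use $O(\log n)$ planes and have $\ell_1$-norm $O(\log n)$.
- (b) Let $N<m$ and $X,Y\in\{\pm1\}^N$. Place $k=(X,1)$ and $q=2(Y,1-N)$ in the first coordinates of $N+1$ slow planes. Then $\langle k,R_\Delta q\rangle$ is at least 1 if $X=Y$ and at most 0 otherwise.

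*Proof.* (a) The frequencies decrease from 1 to at most $2/b$, with consecutive ratio $b^{2/r}\le2$. Put $E=\lfloor\log_2n\rfloor$. For each $i=0,\dots,E$, some plane therefore has frequency $\omega_i\in(2^{-i-1},2^{-i}]$. These planes are distinct and are not slow.

In plane $i$, put $k^*=(1,0)$ and $q^*=30(\cos\Delta_0\omega_i,-\sin\Delta_0\omega_i)$. In one slow plane, put $k^*=(1,0)$ and $q^*=(2-30(E+1),0)$. By (B.2),
$$\langle k^*,R_\Delta q^*\rangle=2-30\sum_{i=0}^E\big(1-\cos((\Delta-\Delta_0)\omega_i)\big)+O(m/d^2).$$
The sum vanishes when $\Delta=\Delta_0$. Otherwise choose $i$ with $2^i\le|\Delta-\Delta_0|<2^{i+1}$. Then $|\Delta-\Delta_0|\,\omega_i\in(1/2,2)$, so that term exceeds $0.12$.

(b) By (B.2), the score is $2-4\,\#\{i:X_i\ne Y_i\}+O(m/d^2)$. ∎

### B.1 Proof of Theorem 3.1

Set
$$\alpha=m^{-4},\qquad\gamma=\kappa=m^{-6},\qquad\varepsilon=m^{-20}.$$
We drop the superscript $h$ when the head is clear.

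**Step 1: Channel Directions.** Assign a vector $g_c\in\mathbb R^d$ to each channel $c$.

| Channel $c$ | Vector $g_c$ |
|---|---|
| $\mathrm{in}(a)$, $\mathrm{out}(a)$ | $e_a$, $e'_a$ |
| $\mathrm{qry}(h,j)$, $\mathrm{key}(h,j)$, $\mathrm{val}(h,j)$ | row $j$ of $W_Q^h$, $W_K^h$, $W_V^h$ |
| $\mathrm{res}(h,j)$ | column $j$ of $W_O^h$ |

These vectors are independent $\mathcal N(0,I/d)$. Let $G$ be the matrix with columns $g_c$.

Let $\bar W_Q,\bar W_K,\bar W_V,\bar W_O$ be the head matrices with these rows and columns replaced by zero. The barred matrices, the MLP matrices and $G$ are mutually independent. Since $J_h$ is a union of planes,
$$\mathrm{Score}_\Delta(u',u)=\langle(W_K-\bar W_K)u',R_\Delta(W_Q-\bar W_Q)u\rangle+\langle\bar W_Ku',R_\Delta\bar W_Qu\rangle .$$
We call the first term the *channel part* of the score.

**Step 2: The Prompt.** For a head $h$, let $\Pi$ project onto the slow planes outside $J_h$. Put
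$$\mu=\frac{\operatorname{rank}\Pi}{d}\ge\frac1{2m^2},\qquad\mu'=\frac{r-|I_h|}{d}\ge\frac1{2m}.$$
Fix a deterministic unit vector $p_0$. For each rule $i=(F_i,y_i)$ of $h$, define
$$\begin{aligned}
f_i&=\gamma\sum_{a\in\Sigma}e_a-\sum_{c\in F_i}g_c, & k_i&=\frac\kappa\mu\,\Pi\bar W_Qf_i,\\
v_i&=\frac\alpha{\mu'}\,\bar W_O^\top Gy_i, & p_i&=\tau_ip_0+\bar W_K^\top k_i+\bar W_V^\top v_i .
\end{aligned}\tag{B.3}$$
If $\|\bar W_K^\top k_i+\bar W_V^\top v_i\|\le1/2$, choose $\tau_i\in[1/2,3/2]$ so that $\|p_i\|=1$. Otherwise set $p_i=p_0$.

The soft prompt consists of the vectors $p_i/\delta$, in any order. **Each $p_i$ depends only on $G$ and the barred matrices of its own head.**

**Step 3: The Catalog.** Let $\mathcal X_0=\{e_a:a\in\Sigma\}$. For a head $h$ in layer $\ell$, let $\mathcal U_h$ contain the vectors $p_i$ of its own rules. If $\ell\le D$, include $\nu(\mathcal X_{\ell-1})$ as well. Define
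$$\mathcal X'_\ell=\Big\{x+\sum_{h\text{ in layer }\ell}W_O^hW_V^hu_h:\ x\in\mathcal X_{\ell-1},\ u_h\in\mathcal U_h\Big\},$$
$$\mathcal X_\ell=\{x+W_2\varphi(W_1\nu(x)):x\in\mathcal X'_\ell\}.$$
We index these families by the choices made, so their index sets are deterministic. By induction, **$\mathcal X_{\ell-1}$ depends only on $G$ and the barred and MLP matrices of layers before $\ell$.**

For $\ell\le D$ we have $|\mathcal X_\ell|\le M_\ell$, where $M_0=m$ and $M_\ell=M_{\ell-1}(2M_{\ell-1})^H$. Later layers offer only one choice. Hence every family has at most $(2m)^{(H+1)^D}\le\exp(m^{D+1})$ members.

**Claim.** With probability at least $1-e^{-\sqrt d}$, the following hold simultaneously. They apply to every head $h$ in every layer $\ell$, every $u\in\nu(\mathcal X_{\ell-1})$, every $0\le\Delta<n$, and all channels $c,c'$.

- **(G0)** Every weight matrix has norm at most 4, and $\|e'_a\|\le2$ for all $a\in\mathcal V$. Also $|\langle g_c,g_{c'}\rangle-\mathbf 1_{c=c'}|\le\varepsilon$.
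- **(G1)** $\langle g_c,p_i\rangle=O(\varepsilon)$ for every rule $i$.
- **(G2)** $\langle\bar W_Ku',R_\Delta\bar W_Qu\rangle=O(\varepsilon)$ if $u'\in\nu(\mathcal X_{\ell-1})$ or if $u'=p_i$ for a rule of another head. If $u'=p_i$ for a rule of $h$, the value is $\kappa\langle f_i,u\rangle+O(\varepsilon)$.
- **(G3)** $\langle g_c,\bar W_O\bar W_Vu\rangle=O(\varepsilon)$. For a rule $i$ of $h$, $\langle g_c,\bar W_O\bar W_Vp_i\rangle=\alpha y_i(c)+O(\varepsilon)$.
- **(G4)** $\langle g_c,W_2\varphi(W_1\nu(x))\rangle=O(\varepsilon)$ for $x\in\mathcal X'_\ell$.
- **(G5)** $\langle e'_a,\nu(x)\rangle=O(\varepsilon)$ for $a\notin\Sigma$ and $x\in\mathcal X_L$.

*Proof of the claim.* Each use of Lemma B.1 concerns the random entries of one matrix, conditional on all the other independent matrices and vectors. The bounds of that lemma scale with the vector norms, so we never condition on (G0).

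Part (a) gives the matrix norms in (G0). Part (c), applied to $G$ and to each $e'_a$, gives the rest. On (G0),
$$\|f_i\|\le3m,\qquad\|Gy_i\|\le2m,\qquad\|k_i\|\le24m^{-3},\qquad\|v_i\|\le16m^{-2}.$$
In particular, every $p_i$ is given by (B.3).

For (G1), expand
$$\langle g_c,p_i\rangle=\tau_i\langle g_c,p_0\rangle+\langle k_i,\bar W_Kg_c\rangle+\langle v_i,\bar W_Vg_c\rangle .$$
Apply part (b) to $g_c$, $\bar W_K$ and $\bar W_V$ in turn. This is valid because $k_i$ and $v_i$ involve neither $\bar W_K$ nor $\bar W_V$. The factor $\tau_i$ is simply bounded by $3/2$.

For (G2), put $\zeta=R_\Delta\bar W_Qu$. This vector is independent of $\bar W_K$ and vanishes on $J_h$. In the first two cases $u'$ is also independent of $\bar W_K$, so part (b) applies. For a rule of $h$,
$$\langle\bar W_Kp_i,\zeta\rangle=\tau_i\langle\bar W_Kp_0,\zeta\rangle+\langle\bar W_K\bar W_V^\top v_i,\zeta\rangle+\langle\bar W_K^\top k_i,\bar W_K^\top\zeta\rangle .$$
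The first two terms are $O(\varepsilon)$ by part (b). The third is $\langle k_i,\zeta\rangle+O(\varepsilon)$ by part (c) for $\bar W_K^\top$, which has $d$ rows. By (B.2), $\|\Pi R_\Delta-\Pi\|\le2/d$. Part (c) for $\Pi\bar W_Q$ now gives
$$\langle k_i,\zeta\rangle=\frac\kappa\mu\langle\Pi\bar W_Qf_i,\Pi\bar W_Qu\rangle+O(1/d)=\kappa\langle f_i,u\rangle+O(\varepsilon),$$
where we used $\kappa\|f_i\|/\mu\le1$.

For (G3), put $\zeta=\bar W_O^\top g_c$. This vector is independent of $\bar W_V$ and vanishes on $I_h$. Part (b) bounds its inner products with $\bar W_Vu$, $\bar W_Vp_0$ and $\bar W_V\bar W_K^\top k_i$ by $O(\varepsilon)$. Part (c), first for $\bar W_V^\top$ and then for $\bar W_O^\top$, handles the remaining term:
$$\langle\bar W_V^\top\zeta,\bar W_V^\top v_i\rangle=\frac\alpha{\mu'}\langle\bar W_O^\top g_c,\bar W_O^\top Gy_i\rangle+O(\varepsilon)=\alpha\langle g_c,Gy_i\rangle+O(\varepsilon).$$
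Here we used $\alpha\|Gy_i\|/\mu'\le1$. By (G0), the result is $\alpha y_i(c)+O(\varepsilon)$.

Part (b) for $W_2$ gives (G4), and part (b) for $e'_a$ gives (G5).

Each application is indexed by at most two catalog members, an offset, a token, and boundedly many heads, rules and channels. There are $\exp(O(m^{D+1}))$ applications. Each fails with probability at most $4\exp(-dm^{-40}/16)$. Since $d\ge m^{D+82}$, we have $dm^{-40}\ge\max(m^{D+42},m\sqrt d)$. The union bound proves the claim. ∎

The rest of the proof is deterministic and assumes (G0)–(G5).

**Step 4: The Ideal Run.** Fix an admissible text. Define ideal vectors $x_t$ at its positions by running the unperturbed model with forced attention. A head uses $\nu(x_s)$ when the program copies from $s$, and uses $p_i$ when the program applies rule $i$. Idle heads never copy, so all ideal vectors belong to the catalog.

We show that, initially and after each sublayer,
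$$\tfrac12\le\|x_t\|\le50m,\qquad\langle g_c,x_t\rangle=A_{t,c}\,z_t(c)+O(m^2\varepsilon).\tag{B.4}$$
Here $A_{t,c}=1$ on in-channels, $A_{t,c}\in[\gamma,2\alpha]$ on res-channels, and $A_{t,c}=\alpha$ on all other channels.

A head adds norm at most 16, and an MLP adds at most 32. This gives the upper bound on $\|x_t\|$. Next, for a unit vector $u'$,
$$W_OW_Vu'=\sum_{j\in I_h}\langle g_{\mathrm{val}(h,j)},u'\rangle\,g_{\mathrm{res}(h,j)}+\bar W_O\bar W_Vu'.$$
By (G0), (G1), (G3) and (G4), the updates change $\langle g_c,x_t\rangle$ as follows.

- Rule $i$ changes it by $\alpha y_i(c)+O(m\varepsilon)$.
- A copy from $s$ by head $h$ changes it by $\langle g_{\mathrm{val}(h,j)},\nu(x_s)\rangle+O(m\varepsilon)$ if $c=\mathrm{res}(h,j)$, and by $O(m\varepsilon)$ otherwise.
- An MLP changes it by $O(\varepsilon)$.

There are fewer than $2m$ updates. This proves the channel identity in (B.4) for every channel that is not a res-channel. In particular, $\langle e_{a_t},x_t\rangle=1+O(m^2\varepsilon)$, which gives $\|x_t\|\ge1/2$.

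Only head $h$ changes $\mathrm{res}(h,j)$ by more than $O(m\varepsilon)$. If it applies a rule, take $A_{t,c}=\alpha$. If it copies from $s$, the identity already proved for val-channels gives $A_{t,c}=\alpha/\|x_s\|\in[\gamma,2\alpha]$. This proves (B.4).

**Step 5: Score Gaps.** Fix a head $h$ and a text position $t$. We compute scores against the ideal text vectors and the directions $p_i$.

The vectors $\mathrm{key}^h(z_s)$ and $\mathrm{qry}^h(z_t)$ come from at most $m$ rule updates, so their norms are at most $m^2\le1/\alpha$. By (B.4) and (G2), text position $s$ has score
$$\frac{\alpha^2\,\sigma^h(t,s)}{\|x_s\|\,\|x_t\|}+O(m^3\varepsilon).$$

For a prompt vector, the channel part is $O(m\varepsilon)$ by (G1). A rule of another head therefore has score $O(m\varepsilon)$. By (G2) and (B.4), a rule $i$ of $h$ has score
$$\frac\kappa{\|x_t\|}\Big(\gamma-\sum_{c\in F_i}A_{t,c}\,z_t(c)\Big)+O(m^3\varepsilon).$$
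The bracket equals $\gamma$ if $z_t$ vanishes on $F_i$. Otherwise it is at most zero, because these channels hold 0 or 1 and $A_{t,c}\ge\gamma$.

All error terms are $O(m^{-17})$. We now compare the scores in the two cases of Definition 3.1.

- In the copy case, the intended position scores at least $\alpha^2/(50m)^2-O(m^{-17})\ge2m^{-11}$. Every competitor scores at most $2\kappa\gamma+O(m^{-17})\le m^{-11}$.
- In the rule case, the intended vector scores at least $\kappa\gamma/(50m)-O(m^{-17})\ge2m^{-14}$. Every competitor scores at most $O(m^{-17})$.

Thus **the intended position always wins by at least $m^{-14}$.**

**Step 6: The Actual Run.** Take any $\delta$-perturbation, and write $\tilde x$ for its hidden vectors. Its matrices have norm at most 5, so the updates at any one position have total norm at most $75m$. By (B.1), at the position of rule $i$ and in every layer,
$$\|\nu(\tilde x)-p_i\|\le150m\delta .$$

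Put $E_\ell=m^{2\ell+1}\delta$, so that $m\delta\le E_\ell\le m^{-16}$. We show by induction that $\|\tilde x_t-x_t\|\le E_\ell$ at all text positions after layer $\ell$. The case $\ell=0$ is immediate.

Assume the bound after layer $\ell-1$. By (B.1) and (B.4), all normalized inputs to layer $\ell$ are within $O(E_{\ell-1})$ of their ideal values. So are all scores. The intended position therefore still wins by $m^{-14}/2$. Since $\beta\ge\sqrt d\ge m^{41}$, the other positions receive total attention at most
$$n\exp(-\beta m^{-14}/2)\le2^m\exp(-m^{27}/2)\le\delta .$$
Each head's output is thus within $O(E_{\ell-1})$ of its ideal value. The error after attention is $O(mE_{\ell-1})$. By (B.1) and (B.4), it remains $O(mE_{\ell-1})$ after the MLP. This is at most $m^2E_{\ell-1}=E_\ell$, which completes the induction.

Suppose the program emits $a$. At the last position, (B.4) gives $\langle e'_a,\nu(x_t)\rangle\ge2m^{-6}$. For every other token, (B.4) or (G5) gives $O(m^{-18})$. The actual values differ from these by $O(m^{-16})$. Hence the logit of $a$ leads by at least $\sqrt d\,m^{-6}\ge d^{1/3}$.

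The event (G0)–(G5) involves neither the text nor the perturbation, so the conclusion holds for all of them. ∎

### B.2 Proof of Corollary 3.1.1

In this proof and the next, unmentioned heads are idle. A *table head* has $I_h=J_h=\emptyset$ and so never copies. We name the elements of $I_h$ by symbols.

We first implement any recurrence $a_{t+1}=\Phi(a_t,a_{t-\Delta_0})$, where a missing token is read as $\bot$.

1. Layer 1 has a table head with one rule for each $a\in\Sigma$. The rule forbids all in-channels except $\mathrm{in}(a)$. It writes the vectors $k^*,q^*$ of Lemma B.2(a) into the layer-2 head, and writes 1 on that head's val-channel $a$.
2. The layer-2 head has $I_h=\Sigma\cup\{\bot\}$. It copies from $t-\Delta_0$ if that position exists. Its only rule forbids nothing and writes 1 on its res-channel $\bot$.
3. Layer 3 has a table head with one rule for each pair $(a,a')$. The rule forbids all in-channels except $a$ and all layer-2 res-channels except $a'$. It writes 1 on $\mathrm{out}(\Phi(a,a'))$.

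Every text over $\Sigma$ of length at most $n$ is admissible. The size is $O(|\Sigma|^2+\log n)+LH$.

Now write the machine's configurations one after another as symbols $s_1s_2\cdots$. Each row has $S$ cells followed by a separator, and the scanned cell also records the state. Let $s_t$ be the separator for $t\le0$.

Beyond the first row, $s_{t+1}$ is a fixed function of $(s_{t-S-1},s_{t-S},s_{t-S+1})$. Define tokens $a_t=(s_t,s_{t-S-1},s_{t-S})$. Then $a_{t+1}$ is a fixed function of $a_t$ and $a_{t-(S-1)}$. Supply the first row as text and apply Theorem 3.1. ∎

### B.3 Proof of Corollary 3.1.2

Encode keys and queries as in Lemma B.2(b). Encode an absent key or query by the zero vector. The routing program has five layers.

1. One table head has a rule for each token $(\lambda,\xi)$, forbidding all other in-channels. The rule writes:
   - for $j=0,\dots,K$, the vectors of Lemma B.2(a) for offset $j$ into head $j$ of layer 2;
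   - 1 on val-channel $\xi$ of each of those heads and of the layer-4 head;
   - the coordinates of the layer-4 key and query that depend only on $\lambda$. These are the constant entries and the last coordinate of each template that is present.
2. Head $j$ has $I_h=\{0,1\}$ and copies from $t-j$. Its only rule forbids nothing and writes 1 on its res-channel 0. Its res-channels now indicate $\xi_{t-j}$.
3. Table head $j$ has a rule for each pair $(\lambda,\xi)$. The rule forbids the in-channels with other labels and res-channel $1-\xi$ of head $j$ in layer 2. It writes the encoding of $\xi$ into those layer-4 key and query coordinates where the templates of $\lambda$ contain offset $j$.
4. One head has $I_h=\{0,1,\bot\}$. On a proper text, at most one key equals its query. By Lemma B.2(b), it copies from that position if there is one. Its only rule forbids nothing and writes 1 on its res-channel $\bot$.
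5. One table head has a rule for each choice of a label, the two bits it reads, and an answer. The rule forbids every channel that indicates a different value of one of these four items. It writes 1 on the out-channel of the next token.

Each key or query coordinate is written at most once. In each table head, exactly one rule applies. So every proper text of length at most $n$ is admissible, and the program emits the machine's next token.

There are $O(K|\Lambda|)+LH$ rules and $O(|\Lambda|+K\log n+N)$ channels. Every rule has $\|y\|_1=O(K\log n+N)$. Theorem 3.1 applies with $D=5$. ∎

### B.4 Proof of Theorem 4.1

We construct one lookup machine, depending only on $w$, with $|\Lambda|,K,N=O(w)$.

**Lines.** After the listing, the machine repeats a fixed sequence of $O(w)$ operations, called a *line*. Each operation emits one bit, labeled by its index in the line. There are two kinds.

- A *gate* emits a function of at most two earlier bits of the line.
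- A *lookup* forms a query from constants and earlier bits of the line, and emits a function of the answer.

An emitted bit may also carry a key made of constants and earlier bits of the line.

The layout is fixed, so the label determines the offset of every earlier bit in the line. An operation's query and gate offsets are attached to the preceding label. Its key is attached to its own label. Any such line therefore defines a lookup machine with window $O(w)$.

**Memory.** Put $u=\lceil\log_2w\rceil$. For a word $\iota$, let $\mathrm{idx}(\iota)$ consist of its $u$ lowest bits and a flag indicating whether $\iota\ge2^u$. A *record* with address $A$ and version $v$ consists of $w$ tokens. Token $\iota$ holds bit $\iota$ of a word and has key $(A,v,\mathrm{idx}(\iota))$. Thus $N=2w+u+1$.

Between memory operations we maintain the following invariant.

> The records at address $A$ have versions $1,\dots,v(A)$, each occurring once. The record with version $v(A)$ contains $M[A]$. If $v(A)=0$, then $M[A]=0$.

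The listing uses $2w$ separate labels, one per column. We give its content columns the key templates $(A,1,\mathrm{idx}(\iota))$. This establishes the invariant.

**Finding the Version.** For $v\ge1$, the key $(A,v,\mathrm{idx}(0))$ is present exactly when $v\le v(A)$. We emit the bits of $v(A)$ starting with the most significant. Given the prefix $\pi$ found so far, query the version $\pi10\cdots0$. Emit 1 if the answer is not $\bot$, and emit 0 otherwise. This takes $w$ lookups.

**Loading.** Find $v(A)$. For each $\iota<w$, query $(A,v(A),\mathrm{idx}(\iota))$ and emit the answer, reading $\bot$ as 0. The result is $M[A]$, including when $v(A)=0$.

**Storing.** Find $v(A)$ and increment it with $O(w)$ gates. Then emit the bits of the new word with keys $(A,v(A)+1,\mathrm{idx}(\iota))$. The context contains at most $n/w\le2^w/4$ records, so the version does not overflow. The invariant is preserved. Only records carry keys, so the text remains proper.

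**Shifting.** To compute $M[A]\ \mathrm{SHIFT}\ Y$, load with $\mathrm{idx}(\iota+Y)$ in place of $\mathrm{idx}(\iota)$. Out-of-range indices match no key and give 0.

All $w$ indices can be computed with $O(w)$ gates. For $j\le u$, the $j$-th sum bit and carry of $\iota+Y$ depend on $\iota$ only through its $j$ lowest bits. Sharing these gates costs $O(\sum_{j\le u}2^j)=O(w)$. For the flags, test once whether the high part of $Y$ is nonzero. Test once whether its successor modulo $2^{w-u}$ is nonzero. The last carry for each $\iota$ selects between these two results.

**One RAM Step.** The line performs the following operations in order.

1. Load $M[0]$ and the four instruction words, and store the increased counter.
2. Load $M[A_1]$, $M[A_2]$, $M[A_3]$ and $M[M[A_2]]$. Compute $M[A_2]\ \mathrm{SHIFT}\ M[A_3]$.
3. Compute the destination address and its new value. Addition, subtraction, comparison, bitwise operations and selection by opcode all take $O(w)$ gates. If the instruction writes nothing, use address $A_1$ and value $M[A_1]$.
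4. Store that value.
5. Emit a print flag, the loaded word $M[A_1]$, and a halt flag.

After the last column, the machine emits the stop token if the halt flag is 1. Otherwise it begins a new line. The start token of the listing is the last column's label with bit 0. By the invariant, successive lines execute successive RAM steps.

**Parameters.** Since $\log_2n\le w$, Corollary 3.1.2 requires only $m\ge O(w^2)+LH$. For large enough $C$, the choice $m=\bar m^3$ meets this requirement and (3.1). The prompt has $O(w^2)+LH$ vectors, and $\delta=\bar m^{-3(2L+17)}\ge\bar m^{-CL}$.

The corollary covers all proper texts at once. Induction on the generated tokens therefore proves the theorem for all images at once. ∎

### B.5 Proof of Theorem 4.2

For a bounded set $\mathcal S$, let $\mathrm{gw}(\mathcal S)=\mathbb E\sup_{x\in\mathcal S}\langle g,x\rangle$ be its Gaussian width, where $g$ is standard Gaussian. We use four standard facts (Vershynin, 2018; Boucheron et al., 2013).

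1. Width adds under Minkowski sums and is unchanged by taking convex hulls.
2. A $\rho$-Lipschitz map multiplies width by at most $\rho$. This follows from the Sudakov–Fernique inequality.
3. A finite set has width at most $\max_{x\in\mathcal S}\|x\|\sqrt{2\ln|\mathcal S|}$.
4. $\sup_{x\in\mathcal S}|\langle g,x\rangle|\le\mathrm{gw}(\mathcal S)+\eta\sup_{x\in\mathcal S}\|x\|$, except with probability $2e^{-\eta^2/2}$.

Define $\mathcal S_0=\{e_a:a\in\mathcal V\}$ and
$$\mathcal S'_\ell=\mathcal S_{\ell-1}+\sum_hW_O^hW_V^h\,\mathrm{conv}\,\nu(\mathcal S_{\ell-1}),\qquad\mathcal S_\ell=\{x+W_2\varphi(W_1\nu(x)):x\in\mathcal S'_\ell\}.$$
Attention takes convex combinations, so these sets contain the hidden vectors of every text.

Put $\eta^2=2\ln(12LH|\mathcal V|^2)$. For each $a\in\mathcal V$, apply fact 4 to the following pairs:

- $(W_O^h)^\top e_a$ and $W_V^h\,\mathrm{conv}\,\nu(\mathcal S_{\ell-1})$, for each head;
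- $W_2^\top e_a$ and $\varphi(W_1\nu(\mathcal S'_\ell))$, for each layer;
- $e'_a$ and $\nu(\mathcal S_L)$.

In each pair, conditional on the set and the input embeddings, the vector is a scaled standard Gaussian. These events fail with total probability at most $1/(2|\mathcal V|)$.

By Lemma B.1 and $d\ge\Gamma^4$, we may also assume that all matrices have norm at most 4 and that all $\|e_a\|^2$ lie in $[0.9,1.1]$. This excludes further probability at most $1/(2|\mathcal V|)$.

Let $\Gamma_0=(C_1H)^L\sqrt{\ln|\mathcal V|}$, where $C_1$ is a large absolute constant. In particular $\eta\le\Gamma_0$. We show, one sublayer at a time, that each $\mathcal S_\ell$ and $\mathcal S'_\ell$ has width at most $\Gamma_0$ and contains only vectors of norm at least $1/2$. This holds for $\mathcal S_0$, whose width is at most $2\sqrt{\ln|\mathcal V|}$.

Suppose it holds for the earlier sets. By (B.1), $\nu$ is 4-Lipschitz on each of them. Each attention sublayer so far therefore multiplies width by at most $1+64H$, and each MLP sublayer by at most 129. This gives the width bound.

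Every vector in the current set is some $e_a$ plus at most $2LH$ updates. By the first two families of events, each update has inner product $O(\Gamma_0/\sqrt d)$ with $e_a$. We have $\sqrt d\ge\Gamma^2$ and $\Gamma\ge LH$. So these inner products total at most $1/4$ in absolute value once $C$ is large compared with $C_1$. Hence $\langle e_a,x\rangle\ge0.65$, and $\|x\|\ge1/2$. This completes the induction.

Finally, $\mathrm{gw}(\nu(\mathcal S_L))\le4\Gamma_0$. The third family of events bounds every logit in absolute value by $4\Gamma_0+\eta\le\Gamma$. ∎
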